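# Asymptotically minimax estimation of a bounded monotone hazard or density under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L_p$-risk, $1\le p<3$, for estimating a hazard rate or a density on a compact interval, when the function is only known to be nondecreasing and bounded by a given constant. The data are either complete or right censored. In the second case the censoring distribution is continuous and a positive fraction of the subjects remains at risk. We determine the exact asymptotic minimax risk, over the whole class and locally around each of its members. It equals an explicit integral functional times a constant that depends only on $p$. This constant is characterized by a Gaussian problem, but we have no closed form for it. A single estimator attains the local bound everywhere. For $p=2$, if censoring is absent or has a positive Lipschitz density, we also prove that no function of the Grenander-type estimator is asymptotically minimax. This includes every kernel smoothed version with a deterministic bandwidth.

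## 1. Introduction

Monotonicity is often the only thing known about a hazard rate or a lifetime density. The standard estimator in this situation goes back to Grenander (1956) and was studied under random censoring by Huang and Wellner (1995). It is the slope of the greatest convex minorant of the Nelson–Aalen or Kaplan–Meier estimator, and it converges at rate $n^{1/3}$. For a fixed smooth and strictly monotone function, the limit of its $L_p$-error is known; see Groeneboom (1985) and Durot (2007).

A natural way to improve this estimator is to smooth it. Van der Vaart and van der Laan (2003) studied smoothing of a monotone density at the scale $n^{-1/3}$. Lopuhaä and Musta (2017), using a Kiefer–Wolfowitz theorem of Durot and Lopuhaä (2014), showed that kernel smoothed Grenander-type estimators are asymptotically normal at rate $n^{2/5}$ when the hazard or density has two continuous derivatives and a positive slope. Their work suggests two questions. How accurately can one estimate when monotonicity is assumed but smoothness is not? And can this accuracy be reached by isotonizing first and smoothing afterwards?

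The first question has been answered up to constant factors. Birgé (1987, 1989) found the order of the minimax $L_1$-risk for bounded monotone densities and showed that the Grenander estimator attains it. Related global and local bounds are due to Zhang (2002), Cator (2011) and Chatterjee et al. (2015); see Shang (2026) for recent instance-specific rates. Exact asymptotics of the minimax risk are known for Sobolev classes (Pinsker, 1980), also under censoring and order restrictions (Efromovich, 2001), and for Besov bodies (Donoho and Johnstone, 1998). These results describe the class through its coefficients in an orthogonal basis, and the monotone class has no comparable description. We know of no exact result for integrated losses under monotonicity alone.

Let $\theta$ denote the hazard or the density on $[0,1]$, assumed nondecreasing and bounded by a given constant, and write $\theta w_\theta$ for the sub-density of the uncensored observations. In the models of Section 2, and for $1\le p<3$, we prove that the local asymptotic minimax value of $n^{p/3}\mathbb E\int|\hat\theta_n-\theta|^p$ at any $\theta$ is

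$$
\rho_p\int_0^1\left(\frac{\theta(t)\,\theta'(t)}{w_\theta(t)}\right)^{p/3}dt .
$$

Here $\theta'$ is the almost everywhere derivative, so jumps, flat pieces and zeros are allowed. The constant $\rho_p\in(0,\infty)$ is the same in all models. One estimator attains this value at all $\theta$ simultaneously, and the global minimax risk is obtained by maximizing over $\theta$.

For squared error, the answer to the second question is negative. Suppose that censoring is absent or has a positive Lipschitz density. Then every estimator that depends on the data only through the Grenander-type estimator misses the local bound wherever that bound is positive. The reason is that observations can be moved without changing the convex minorant, while the Bayes estimator for any nearly least favorable prior has to react to such moves.

Our lower bound follows the minimax Bayes approach of Pinsker (1980) and Donoho and Johnstone (1998), localized as in Golubev (1991). Rescaled copies of a Gaussian problem were used by Low (1993) to obtain rates of convergence. For monotone functions these copies can be stacked without loss, which produces an exact constant.

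Section 2 introduces the models and two preliminary estimators. In Section 3 we define $\rho_p$ and prove the lower bound, and in Section 4 we construct an estimator that attains it. Smoothed Grenander-type estimators are treated in Section 5. Section 6 lists what remains open.

## 2. The random censorship model

Let $X_1,\dots,X_n$ be i.i.d. survival times with distribution function $F$, density $f$ and hazard rate $\lambda=f/(1-F)$. Let $C_1,\dots,C_n$ be i.i.d. censoring times, independent of the survival times. Their distribution function $G$ is fixed and continuous, with $G(0)=0$ and $G(1)<1$. Follow-up ends at time $1$, so that we observe

$$
T_i=X_i\wedge C_i\wedge1,\qquad \Delta_i=\mathbf 1\{X_i\le C_i\wedge 1\}.
$$

For $t\in[0,1]$ put $\bar H(t)=\mathbb P(T_1\ge t)=(1-F(t))(1-G(t))$.

Fix $K>1$. The parameter $\theta$ is a nondecreasing function from $[0,1]$ to $[0,K]$. We consider three models, and in each we denote the parameter set by $\Theta$.

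- **(H)** Monotone hazard: $\theta=\lambda$ and $w_\theta=\bar H$.
- **(D)** Monotone density: $\theta=f$, with $\int_0^1\theta\le 1-1/K$, and $w_\theta=1-G$.
- **(U)** Monotone density without censoring: $\theta=f$, with $\int_0^1\theta=1$, and $w_\theta=1$.

In (U), the classical case of a nonincreasing density follows by reflection.

In all three models the uncensored times have sub-density $\theta w_\theta$. The function $w_\theta$ is continuous, nonincreasing and at least $w_*$, where $w_*$ is any fixed number in $(0,e^{-K}(1-G(1))]$. In (H) and (D) we also have $\bar H\ge w_*$. By Helly's theorem $\Theta$ is compact in $L_1$, and $\theta\mapsto w_\theta$ is continuous from $L_1$ to the supremum norm.

For $1\le p<3$ define

$$
v_\theta=\frac{\theta}{w_\theta},\qquad
J_p(\theta)=\int_0^1(v_\theta\,\theta')^{p/3},\qquad
R_{n,p}(\hat\theta_n,\theta)=n^{p/3}\,\mathbb E_\theta\int_0^1|\hat\theta_n-\theta|^p ,
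$$

and let $\Theta(\theta_0,\epsilon)=\{\theta\in\Theta:\|\theta-\theta_0\|_1\le\epsilon\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We first need estimators of the correct order. The argument for the second one is of the type used by Birgé (1989) and Zhang (2002).

**Lemma 2.1.** *There are a nonincreasing estimator $\hat w_n$ with values in $[w_*,1]$ and a nondecreasing estimator $\check\theta_n$ with values in $[0,K]$ such that, for each $1\le q<3$ and uniformly in $\theta\in\Theta$,*

$$
\mathbb E_\theta\|\hat w_n-w_\theta\|_\infty^3\le Cn^{-3/2},\qquad
\mathbb E_\theta\|\check\theta_n-\theta\|_q^q\le Cn^{-q/3}.
$$

*Proof.* Let $\bar H_n$ be the empirical version of $\bar H$. Take $\hat w_n=\bar H_n\vee w_*$ in (H) and $\hat w_n=1$ in (U). In (D) we have

$$
w_\theta(t)=\exp\Big(-\int_{[0,t)}\frac{dH^0}{\bar H}\Big),\qquad H^0(t)=\mathbb P(T_1\le t,\Delta_1=0).
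$$

Replace $H^0$ by its empirical version $H_n^0$ and $\bar H$ by $\bar H_n\vee w_*$, and truncate the result from below at $w_*$. Integration by parts bounds the error by $C(\|\bar H_n-\bar H\|_\infty+\|H^0_n-H^0\|_\infty)$. The first assertion now follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

Let $\Psi_n$ be the measure with mass $\Delta_i/(n\hat w_n(T_i))$ at $T_i$. Define $\check\theta_n$ as the left slope of the greatest convex minorant of its distribution function on $[0,1]$, truncated at $K$. Let $1/n\le h\le t\wedge(1-t)$. Extending the linear piece of the minorant through $t$ shows that its slope lies between

$$
\inf_{t\le s\le1}\frac{\Psi_n((t-h,s))}{s-t+h}
\qquad\text{and}\qquad
\sup_{0\le s\le t}\frac{\Psi_n([s,t+h])}{t+h-s}.
$$

Replacing $\hat w_n$ by $w_\theta$ changes these bounds, after truncation at $K$, by at most $C\|\hat w_n-w_\theta\|_\infty$. After this replacement, the ratios on the left have expectation at least $\theta(t-h)$, and those on the right have expectation at most $\theta(t+h)$.

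Over intervals with one fixed end point and length at most $y\ge1/n$, the supremum of the absolute centered masses has $L_3(\mathbb P)$-norm at most $C(y/n)^{1/2}$. This is the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1). Dividing by $y$ and summing over $y=2^jh$, $j\geq 0$, gives

$$
e(t):=\big(\mathbb E_\theta|\check\theta_n(t)-\theta(t)|^3\big)^{1/3}
\le C\big\{\theta(t+h)-\theta(t-h)+(nh)^{-1/2}\big\}.
$$

For $n^{-1/3}\le z\le1$ take $h=1/(nz^2)$. The integral of $\theta(t+h)-\theta(t-h)$ is at most $2Kh$. Hence the set $\{t:e(t)>2Cz\}$ has measure at most $2h+2Kh/z\le 4K/(nz^3)$. Since $e\le K$ and $q<3$, integration over $z$ yields $\int e^q\le Cn^{-q/3}$. ∎

## 3. A lower bound for the local minimax risk

We start with the Gaussian problem that defines the constant. For $L>0$, let $\mathcal M_L$ be the set of nondecreasing functions from $[0,L]$ to $[0,L]$. Suppose that we observe

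$$
dY(u)=\varphi(u)\,du+dW(u),\qquad u\in[0,L],\quad\varphi\in\mathcal M_L,\tag{3.1}
$$

where $W$ is a standard Brownian motion, and put

$$
r_p(L)=\inf_{\hat\varphi}\sup_{\varphi\in\mathcal M_L}\mathbb E_\varphi\int_0^L|\hat\varphi-\varphi|^p .
$$

All priors $\Pi$ on $\mathcal M_L$ will have finite support, and $\mathcal B_p(\Pi)$ denotes the Bayes risk.

Truncation to $[0,L]$ and increasing rearrangement do not increase the $L_p$-distance to a member of $\mathcal M_L$ (Chernozhukov et al., 2009). We may therefore restrict decisions to the compact set $\mathcal M_L$, on which the loss is bounded and continuous. The minimax theorem (Le Cam, 1986, Chapter 2) then gives

$$
r_p(L)=\sup_\Pi\mathcal B_p(\Pi).\tag{3.2}
$$

**Lemma 3.1.** *For $1\le p<3$,*

$$
\rho_p:=\lim_{L\to\infty}\frac{r_p(L)}{L}=\sup_{L>0}\frac{r_p(L)}{L}\in(0,\infty).
$$

*Proof.* If $\varphi_1\in\mathcal M_{L_1}$ and $\varphi_2\in\mathcal M_{L_2}$, then $\varphi_1$ followed by $L_1+\varphi_2(\cdot-L_1)$ belongs to $\mathcal M_{L_1+L_2}$. When $\varphi_1$ and $\varphi_2$ have independent priors, the two parts of the problem are independent and their Bayes risks add. By (3.2), $r_p$ is superadditive. It is also nonnegative, so by Fekete's lemma the limit exists and equals the supremum.

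A prior on two constant functions shows that $r_p(1)>0$. For finiteness, note that the proof of Lemma 2.1 applies to the observation $\theta(t)\,dt+n^{-1/2}dW(t)$ with $0\le\theta\le1$, using the maximal inequality for Brownian motion. With $n=L^3$ and $\varphi(u)=L\theta(u/L)$, this is model (3.1). Hence $r_p(L)\le CL^{1+p}n^{-p/3}=CL$. ∎

Simple choices give $0.30<\rho_1<1.03$. The lower bound comes from $L=1$ and the uniform prior on the constants $0$ and $1$, whose Bayes risk is $\mathbb P(N(0,1)>1/2)$. For the upper bound, extend $\varphi$ by the known values $0$ and $L$ outside $[0,L]$ and use a moving average of half-width $h$. Its risk is at most $L\{h/2+(\pi h)^{-1/2}\}$, and we take $h=\pi^{-1/3}$.

Next, we place copies of (3.1) in the censorship model. Call $\theta_0\in\Theta$ *regular* if it is continuously differentiable, $\theta_0'>0$ and $0<\theta_0<K$ on $[0,1]$, and, in (D), $\int\theta_0<1-1/K$. Fix a regular $\theta_0$, a number $L$ and a prior $\Pi$ on $\mathcal M_L$, and write $v_0=v_{\theta_0}$. Starting from $x_0=0$, define

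$$
\delta_i=\Big(\frac{v_0(x_i)}{n\,\theta_0'(x_i)^2}\Big)^{1/3},\qquad
x_{i+1}=x_i+L\delta_i,\qquad
\eta_i=\frac{\theta_0(x_{i+1})-\theta_0(x_i)}{L},
$$

as long as $x_{i+1}\le1$. Draw the $\varphi_i$ independently from $\Pi$ and put

$$
\theta(x_i+\delta_iu)=\theta_0(x_i)+\eta_i\varphi_i(u),\qquad 0\le u<L.\tag{3.3}
$$

On the remaining interval next to $1$ put $\theta=\theta_0$. In (U), divide the resulting function by its integral. Then $\theta$ is nondecreasing and $\|\theta-\theta_0\|_\infty=O(n^{-1/3})$. For every $\epsilon>0$ it therefore lies in $\Theta(\theta_0,\epsilon)$ when $n$ is large.

Fix $t\in(0,1)$ and let $B=[x,x+L\delta)$ be the block that contains $t$. Freeze the shapes $\varphi_i$ of all other blocks in an arbitrary way, which may depend on $n$. When $B$ has shape $\varphi\in\mathcal M_L$, write $\theta^\varphi$ for the parameter and $\mathbb P_{n,\varphi}$ for the law of the sample. Let $a$ be the constant value of $\theta^0$ on $B$. Then

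$$
\theta^\varphi(x+\delta u)=a+\eta\varphi(u)+O(n^{-2/3}),\tag{3.4}
$$

where $\eta$ does not depend on $\varphi$, the remainder is present only in (U), and

$$
a\to\theta_0(t),\qquad n\eta^3\to v_0(t)\theta_0'(t),\qquad n\delta\eta^2\to v_0(t).\tag{3.5}
$$

Let $N_n(u)$ be the number of uncensored times in $(x,x+\delta u]$, and put

$$
Y_n(u)=\frac\eta a\big\{N_n(u)-\mathbb E_{n,0}N_n(u)\big\},\qquad
Z_\varphi(y)=\exp\Big(\int_0^L\varphi\,dy-\frac12\int_0^L\varphi^2\Big).
$$

The integral $\int\varphi\,dy$ is defined by integration by parts, so $Z_\varphi$ is continuous in the supremum norm.

**Lemma 3.2.** *Under $\mathbb P_{n,0}$, the process $Y_n$ converges in distribution to a standard Brownian motion on $[0,L]$. For each $\varphi\in\mathcal M_L$,*

$$
Z_{n,\varphi}:=\frac{d\mathbb P_{n,\varphi}}{d\mathbb P_{n,0}}=Z_\varphi(Y_n)\,e^{o_P(1)}.
$$

*Proof.* The derivative of $\mathbb E_{n,0}N_n(u)$ is $n\delta a\,w_{\theta^0}(x+\delta u)$. By (3.5) this equals $(a/\eta)^2(1+o(1))$, uniformly in $u$. The first assertion is therefore the functional central limit theorem for the local empirical process.

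For the second we use the following fact. Let $1+\zeta_i$, $i\le n$, be i.i.d. with mean one. Suppose that $\zeta_i=S_i+O(n^{-2/3})$, where the $S_i=O(n^{-1/3})$ are i.i.d. and vanish unless $T_i\in B$. Then

$$
\sum_{i=1}^n\log(1+\zeta_i)=\sum_{i=1}^n(S_i-\mathbb ES_i)-\frac n2\,\mathbb ES_1^2+o_P(1).\tag{3.6}
$$

Indeed, $\sum\zeta_i=\sum(S_i-\mathbb ES_i)+O_P(n^{-1/6})$, $\sum\zeta_i^2=n\mathbb ES_1^2+o_P(1)$ and $\max|\zeta_i|\to0$.

Changing the shape from $0$ to $\varphi$ changes the cumulative hazard in (H), the function $F$ in (D), and the normalizing constant in (U) by $O(n^{-2/3})$. So the likelihood ratio of one observation has the above form, with

$$
S_i=\frac\eta a\,\Delta_i\,\varphi\Big(\frac{T_i-x}\delta\Big)\mathbf 1\{T_i\in B\}.
$$

Here $\sum(S_i-\mathbb ES_i)=\int\varphi\,dY_n$ and $n\mathbb ES_1^2\to\int\varphi^2$. ∎

**Theorem 3.3.** *In each of the models (H), (D) and (U), for $1\le p<3$, every $\theta_0\in\Theta$ and every $\epsilon>0$,*

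$$
\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{\theta\in\Theta(\theta_0,\epsilon)}R_{n,p}(\hat\theta_n,\theta)\ \ge\ \rho_pJ_p(\theta_0).
$$

*Proof.* First let $\theta_0$ be regular, and take any sequence of estimators $\hat\theta_n$. For the block that contains $t$, put $\hat\varphi(u)=\{\hat\theta_n(x+\delta u)-a\}/\eta$ and

$$
\mathcal B^{(n)}=\int\mathbb E_{n,\varphi}\|\hat\varphi-\varphi\|_p^p\,d\Pi(\varphi)
\ \ge\ \mathbb E_{n,0}\,\inf_{\chi\in\mathcal M_L}\int Z_{n,\varphi}\,\|\chi-\varphi\|_p^p\,d\Pi(\varphi).
$$

The infimum is a nonnegative continuous function of finitely many likelihood ratios. Lemma 3.2 and Fatou's lemma give

$$
\liminf_{n\to\infty}\mathcal B^{(n)}\ge\mathcal B_p(\Pi).\tag{3.7}
$$

Let $\Gamma_n(t)$ be $n^{p/3}$ times the expected loss on this block under the prior (3.3), divided by the length $L\delta$ of the block. Put $\Gamma_n=0$ outside the blocks. For each $n$, freeze the other shapes at values that minimize the conditional expected loss on $B$. The remainder in (3.4) is $o(\eta)$, so Minkowski's inequality and (3.5) give

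$$
\liminf_{n\to\infty}\Gamma_n(t)\ \ge\ \big(v_0(t)\theta_0'(t)\big)^{p/3}\,\frac1L\liminf_{n\to\infty}\mathcal B^{(n)}.\tag{3.8}
$$

The maximal risk is at least $\int_0^1\Gamma_n$. By Fatou's lemma its lower limit is at least $J_p(\theta_0)\mathcal B_p(\Pi)/L$. By (3.2) and Lemma 3.1, $\mathcal B_p(\Pi)/L$ can be made arbitrarily close to $\rho_p$.

Now let $\theta_0$ be arbitrary. We may assume $J_p(\theta_0)>0$. Extend $\theta_0$ by constants outside $[0,1]$, convolve it with a smooth symmetric unimodal kernel of bandwidth $h$, and multiply by the constant that restores its integral over $[0,1]$. Call the result $\theta^{(h)}$. Let $\theta_*$ be a regular linear member of $\Theta$. For fixed $s\in(0,1)$ and small $h$, the function $(1-s)\theta^{(h)}+s\theta_*$ is regular.

In this way we obtain regular functions $\theta_k$ with $\theta_k\to\theta_0$ in $L_1$ and almost everywhere. By the differentiation theorem for measures, also $\theta_k'\to\theta_0'$ almost everywhere. Fatou's lemma gives $\liminf J_p(\theta_k)\ge J_p(\theta_0)$. Since $\Theta(\theta_k,\epsilon/2)\subset\Theta(\theta_0,\epsilon)$ for large $k$, the theorem follows. ∎

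## 4. An estimator that attains the bound

A small part of the sample will be used to enclose the graph of $\theta$ in a chain of rectangles. Inside each rectangle the problem is close to (3.1). Put

$$
\ell=\log n,\qquad n_0=\lfloor n/\ell\rfloor,\qquad n_1=n-n_0,\qquad d=\ell^2n^{-1/3},\qquad r=\ell\,n^{-1/3}.
$$

Let $\check\theta$ and $\hat w$ be the estimators of Lemma 2.1 computed from the first $n_0$ observations. We keep the notation $\check\theta_n$ for the estimator computed from the whole sample. For large $n$, the construction has three steps.

*Step 1: rectangles.* Draw $U$ uniformly from $[0,1]$. Consider the blocks $B=[x,x+d)$ with $x\in(U+\mathbb Z)d$ that are contained in $[0,1]$. For each of them put

$$
a=\check\theta(x)-r,\qquad b=\check\theta(x+d)+r,\qquad
\omega=\hat w(x+d),\qquad \sigma^2=\frac{a+1/\ell}{n_1\omega}.
$$

A block is *used* if $b-a\le\ell d$. For such a block let $L$ be the smallest integer with $L^3\ge d(b-a)^2/\sigma^2$, and put

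$$
\delta=d/L,\qquad \eta=\sigma\delta^{-1/2},\qquad m=n_1\omega\delta\,(a+1/\ell).
$$

Then $L\eta\ge b-a$. Since $2r\le b-a\le\ell d$ and $1/(2\ell)\le a+1/\ell\le K+1$, we have, uniformly over the used blocks,

$$
c\ell^4\le L^3\le C\ell^9,\qquad m\ge c\,n^{2/3}\ell^{-2},\qquad
\eta^3=(1+o(1))\,\frac{\sigma^2(b-a)}{d}.\tag{4.1}
$$

*Step 2: estimation inside a rectangle.* Among the last $n_1$ observations, keep each uncensored time $T_i\in B$ with probability $\omega/\hat w(T_i)$. Add an independent Poisson process on $B$ with rate $n_1\omega/\ell$; this keeps the intensity away from zero. Map $B$ linearly onto $[0,L)$, and let $N_1,\dots,N_k$ be the numbers of points in $k=\lceil n^{1/10}\rceil$ equal subintervals.

With independent $U_i$, uniform on $[-1/2,1/2]$, construct a process whose increments over these subintervals are

$$
m^{-1/2}\,(N_i+U_i-mL/k),
$$

and interpolate by independent Brownian bridges. Apply to this process an $\mathcal M_L$-valued estimator $\hat\varphi$ whose maximal risk in (3.1) is at most $r_p(L)+1$. Set

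$$
\theta^*(x+\delta u)=a+\eta\hat\varphi(u).
$$

Outside the used blocks set $\theta^*=0$.

*Step 3: truncation.* Let $A=\log\ell$, and let $\theta^\dagger(t)$ be the point nearest to $\theta^*(t)$ in the interval $\check\theta_n(t)\pm An^{-1/3}$. Average $\theta^\dagger$ over all auxiliary random variables, truncate to $[0,K]$, and take the increasing rearrangement. Call the result $\hat\theta_n^{\,*}$.

This estimator is nondecreasing and nonrandomized. It depends on $p$ and $K$, and it depends on $G$ only through the lower bound $w_*$.

**Theorem 4.1.** *In each of the models (H), (D) and (U), let $1\le p<3$. If $\theta_n\in\Theta$ and $\theta_n\to\theta_0$ in $L_1$, then*

$$
\limsup_{n\to\infty}R_{n,p}(\hat\theta_n^{\,*},\theta_n)\le\rho_pJ_p(\theta_0).
$$

*Proof.* Write $\theta=\theta_n$ and $w=w_\theta$. Averaging, truncation and rearrangement do not increase the risk, so it suffices to consider $\theta^\dagger$.

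Call a block *good* if it is used, $a\le\theta\le b$ on it, and $\|\hat w-w\|_\infty\le n^{-2/5}$. Let $\mathcal N$ be the set of points outside the good blocks. The unused blocks have total length at most $2K/\ell$. The inequality $a\le\theta\le b$ holds if $|\check\theta-\theta|\le r$ at both end points of the block. Averaging over $U$ and using Lemma 2.1, we find

$$
\mathbb E|\mathcal N|\le 2d+\frac{2K}\ell+\frac{2\,\mathbb E\|\check\theta-\theta\|_1}{r}+\mathbb P\big(\|\hat w-w\|_\infty>n^{-2/5}\big)\le C\ell^{-2/3}.
$$

Put $e=n^{1/3}|\check\theta_n-\theta|$. Where $e\le A$, the interval in Step 3 contains $\theta(t)$. Therefore

$$
n^{p/3}|\theta^\dagger-\theta|^p\le n^{p/3}|\theta^*-\theta|^p\,\mathbf 1_{\mathcal N^c}+(2A)^p\,\mathbf 1_{\mathcal N}+(2e)^p\,\mathbf 1\{e>A\}.\tag{4.2}
$$

The expected integral of the second term tends to zero. So does that of the third, by Lemma 2.1 with $q\in(p,3)$.

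For the first term, condition on the first $n_0$ observations and on $U$, and consider a good block. On it we can write $\theta(x+\delta u)=a+\eta\varphi(u)$ with $\varphi\in\mathcal M_L$. We compare the process of Step 2 with (3.1) in total variation, by binning and jittering as in Brown et al. (2004).

The laws $\mathrm{Bin}(n,q)$ and $\mathrm{Poi}(nq)$ are within distance $q$ (Barbour and Hall, 1984). Hence, at a cost $O(d)$, the retained times form a Poisson process with intensity $n_1\omega\theta w/\hat w$. By the Hellinger bound for Poisson processes, replacing $w/\hat w$ by $1$ costs $O((nd)^{1/2}n^{-2/5})$. After superposition and rescaling, the intensity on $[0,L)$ is

$$
n_1\omega\delta\,\{a+1/\ell+\eta\varphi(u)\}=m+\sqrt m\,\varphi(u).
$$

By Stirling's formula, a $\mathrm{Poi}(\nu)$ variable plus $U_i$ is within $C\nu^{-1/2}$ of $N(\nu,\nu)$. Replacing the variance by $mL/k$ costs $O(Lm^{-1/2})$ for each subinterval. We arrive at (3.1) with $\varphi$ replaced by its averages $\bar\varphi$ over the subintervals. Finally, replacing $\bar\varphi$ by $\varphi$ costs at most $\|\bar\varphi-\varphi\|_2\le(L^3/k)^{1/2}$. By (4.1), the total cost is at most

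$$
C\big\{d+(nd)^{1/2}n^{-2/5}+k^{3/2}m^{-1/2}+kLm^{-1/2}+(L^3/k)^{1/2}\big\}=O(n^{-1/25}).
$$

The loss of $\hat\varphi$ is at most $L^{1+p}$. Its risk is thus at most $r_p(L)+1+o(1)$, which is at most $(\rho_p+o(1))L$ by Lemma 3.1. The conditional risk of $\theta^*$ on the block is then at most $(\rho_p+o(1))\,d\,\eta^p$. By (4.1) and (4.2), it remains to show that $\limsup\mathbb ES_n\le J_p(\theta_0)$, where

$$
S_n=\sum_B d\,\Big(\frac{(a+1/\ell)(b-a)}{\omega\,d}\Big)^{p/3}
$$

and the sum runs over all blocks.

Partition $[0,1]$ into finitely many intervals whose interior end points are continuity points of $\theta_0$. By Hölder's inequality, the blocks contained in an interval $[y,z]$ contribute at most

$$
(z-y)^{1-p/3}\Big(\frac{\check\theta(z)+1/\ell}{\hat w(z)}\,\big\{\check\theta(z)-\check\theta(y)+2/\ell\big\}\Big)^{p/3}.
$$

This is bounded by $C(z-y)^{1-p/3}$, which we use for the first and last intervals. Each block that contains a partition point contributes $O(d^{1-p/3})$.

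In probability, $\hat w\to w_{\theta_0}$ uniformly and $\check\theta\to\theta_0$ in $L_1$. By monotonicity, $\check\theta$ also converges at the interior partition points. By bounded convergence, the upper limit of the expected contribution of the interior intervals is at most

$$
\sum_{[y,z]}(z-y)\Big(v_{\theta_0}(z)\,\frac{\theta_0(z)-\theta_0(y)}{z-y}\Big)^{p/3}.
$$

This is the integral of a step function. As the mesh tends to zero, these step functions converge almost everywhere to $(v_{\theta_0}\theta_0')^{p/3}$. They are bounded in $L_{3/p}$ and hence uniformly integrable. Their integrals therefore converge to $J_p(\theta_0)$. ∎

Together, the two theorems determine the minimax risk.

**Corollary 4.2.** *In each of the three models, for $1\le p<3$ and every $\theta_0\in\Theta$,*

$$
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\inf_{\hat\theta_n}\sup_{\theta\in\Theta(\theta_0,\epsilon)}R_{n,p}(\hat\theta_n,\theta)
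=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\sup_{\theta\in\Theta(\theta_0,\epsilon)}R_{n,p}(\hat\theta_n^{\,*},\theta)
=\rho_pJ_p(\theta_0).
$$

*Moreover, $J_p$ attains its maximum on $\Theta$, and*

$$
\lim_{n\to\infty}\inf_{\hat\theta_n}\sup_{\theta\in\Theta}R_{n,p}(\hat\theta_n,\theta)
=\lim_{n\to\infty}\sup_{\theta\in\Theta}R_{n,p}(\hat\theta_n^{\,*},\theta)
=\rho_p\max_{\Theta}J_p .
$$

*Proof.* The first display follows from Theorems 3.3 and 4.1 by a diagonal argument. If $\theta_k\to\theta_0$, then $\Theta(\theta_k,\epsilon/2)\subset\Theta(\theta_0,\epsilon)$ eventually. The first display thus shows that $J_p$ is upper semicontinuous, so it has a maximum on the compact set $\Theta$.

In the second display, the lower bound is Theorem 3.3 at a maximizer. For the upper bound, choose $\theta_n$ that nearly maximize the risk of $\hat\theta_n^{\,*}$, and apply Theorem 4.1 along convergent subsequences. ∎

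For the class studied by Birgé (1987), the maximum can be evaluated.

**Corollary 4.3.** *Consider a complete sample from a density on $[0,1]$ that is bounded by $K>1$ and monotone in a given direction. The minimax $L_1$-risk is $(1+o(1))\,\rho_1\,(S(K)/n)^{1/3}$, where*

$$
S(K)=\min_{-1/(K-1)<s<1}\ \int_0^K\frac{y\,dy}{(1-s+sy)^2}.
$$

*If $K\ge3$, the minimax mean integrated squared error is $(1+o(1))\,\rho_2\,K\,(2/(3n))^{2/3}$.*

*Proof.* Since $\int(1-s+sf)=1$, Hölder's inequality gives

$$
J_1(f)^3\le\int_0^1\frac{ff'}{(1-s+sf)^2}\le\int_0^K\frac{y\,dy}{(1-s+sy)^2}.
$$

The last integral tends to infinity at both ends of the range of $s$, so it has an interior minimizer. At that point $\int_0^Ky(y-1)(1-s+sy)^{-3}dy=0$. Hence the distribution on $[0,K]$ with density proportional to $y(1-s+sy)^{-3}$ has mean one. Its quantile function $f$ belongs to $\Theta$, and $ff'$ is proportional to $(1-s+sf)^3$. This gives equality in both inequalities.

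Similarly,

$$
J_2(f)=\int(f^{1/2}f')^{2/3}f^{1/3}\le\Big(\int_0^Ky^{1/2}dy\Big)^{2/3}=(2/3)^{2/3}K.
$$

For $K\ge3$, equality holds for $f(t)=K\{1-K(1-t)/3\}_+^2$. ∎

## 5. Smoothed Grenander-type estimators

Let $\Phi_n$ be the Nelson–Aalen estimator in (H), the Kaplan–Meier estimator in (D), and the empirical distribution function in (U). The Grenander-type estimator $\tilde\theta_n$ is the left slope of the greatest convex minorant of $\Phi_n$ on $[0,1]$.

Let $\mathcal G_n$ be the class of all estimators that are measurable functions of $\tilde\theta_n$. It contains the smoothed estimators

$$
t\mapsto\frac1b\int k\Big(\frac{t-u}b\Big)\tilde\theta_n(u)\,du
$$

of Lopuhaä and Musta (2017), with or without boundary correction. The kernel is arbitrary, and the bandwidth may be deterministic or computed from $\tilde\theta_n$. In this section $p=2$, and we assume the following.

- **(G)** On $[0,1]$, $G$ has a Lipschitz density $g$ that is either identically zero or strictly positive.

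We need two lemmas about the Gaussian model. The first says that a nearly least favorable prior leaves the local increments of $\varphi$ uncertain in many places. The second says that the Bayes estimator then responds to a change of the path that the convex minorant ignores. In both, the constants must not depend on $L$ or on the prior.

Suppose that $L$ is a multiple of $2h$, and divide $[0,L]$ into closed intervals $I_j$ of length $2h$. Let $\psi_j\ge0$ be the tent function on $I_j$ with slopes $\pm1$, and put

$$
\xi_j(\varphi)=\int\psi_j'\,\varphi .
$$

For nondecreasing $\varphi$ we have $\xi_j(\varphi)\le0$. For an interior index $j$, let $I_j^+=I_{j-1}\cup I_j\cup I_{j+1}$, and let $V_j(\varphi)$ be the increase of $\varphi$ over $I_j^+$. Write

$$
Y=Y_j^\circ+\beta_j,
$$

where $Y_j^\circ$ is obtained from $Y$ by linear interpolation over $I_j^+$. Given a prior $\Pi$, let $\Pi_j^\circ$ be the posterior distribution of $\varphi$ given $Y_j^\circ$.

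**Lemma 5.1.** *There are absolute constants $k\in\mathbb N$ and $\kappa\in(0,1)$ with the following property. Let $L$ be a sufficiently large power of two and let $\mathcal B_2(\Pi)\ge\rho_2L/2$. Then there are $h\in\{2^i:|i|\le k\}$ and a set $\mathcal J$ of at least $\kappa L$ interior indices such that, for $j\in\mathcal J$,*

$$
\mathbb P\big\{(\Pi_j^\circ\otimes\Pi_j^\circ)(E_j)\ge\kappa\big\}\ge\kappa .
$$

*Here $\mathbb P$ refers to the Bayes model, and*

$$
E_j=\big\{(\varphi_1,\varphi_2):\ |\xi_j(\varphi_1)-\xi_j(\varphi_2)|\ge\kappa,\ \ V_j(\varphi_1)\vee V_j(\varphi_2)\le1/\kappa\big\}.
$$

*Proof.* All constants in this proof are absolute. Given $Y$, draw $\varphi_1$ and $\varphi_2$ independently from the posterior, and put $e=\varphi_1-\varphi_2$. Each pair $(\varphi_i,Y)$ has the joint law of parameter and observation. We have

$$
\mathbb E\int e^2=2\mathcal B_2(\Pi)\ge\rho_2L,\qquad
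\mathbb E\int|e|^{5/2}\le2^{5/2}r_{5/2}(L)\le CL.
$$

The second bound follows by comparing both draws with a nearly minimax estimator for $p=5/2$. By Hölder's inequality, $\mathbb E\|e\|_1\ge c_1L$.

Let $A_he$ be the function obtained by averaging $e$ over consecutive intervals of length $h$. The total variation of $e$ is at most $2L$, so $\|e-A_he\|_1\le2hL$. The integral of $\varphi_i$ over an interval of length $h$ differs from the increment of $Y$ by an $N(0,h)$ variable, so $\mathbb E\|A_he\|_1\le2Lh^{-1/2}$. For a large absolute constant $k$, it follows that

$$
\mathbb E\|A_{2^{-k}}e-A_{2^k}e\|_1\ge c_1L/2.
$$

By telescoping, there is $h=2^i$ with $-k\le i<k$ such that

$$
\sum_j\mathbb E|\xi_j(e)|=\mathbb E\|A_he-A_{2h}e\|_1\ge\frac{c_1L}{4k}.
$$

Comparison with $\int\psi_j'\,dY$ also gives $\mathbb E\,\xi_j(e)^2\le8h$. In particular, the two end intervals are negligible for large $L$.

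Now choose $j$ uniformly among the interior indices, independently of everything else. By the Paley–Zygmund inequality, $\mathbb P(|\xi_j(e)|\ge2c_2)\ge4c_2$ for some $c_2>0$.

Given $j$ and $Y_j^\circ$, draw $\varphi_3$ from $\Pi_j^\circ$, independently of $(Y,\varphi_1,\varphi_2)$. Both $(\varphi_1,\varphi_3)$ and $(\varphi_2,\varphi_3)$ then have conditional law $\Pi_j^\circ\otimes\Pi_j^\circ$. The triangle inequality gives

$$
\mathbb P\big(|\xi_j(\varphi_1)-\xi_j(\varphi_3)|\ge c_2\big)\ge2c_2.
$$

Since $\sum_jV_j(\varphi)\le3L$, Markov's inequality gives $\mathbb P(V_j(\varphi_i)>1/\kappa)\le C\kappa$ for $i=1,3$. For small $\kappa$, the average over $j$ of $\mathbb E(\Pi_j^\circ\otimes\Pi_j^\circ)(E_j)$ is therefore at least $c_2$.

It follows that this expectation is at least $c_2/2$ for a fraction at least $c_2/2$ of the indices. For these indices, $(\Pi_j^\circ\otimes\Pi_j^\circ)(E_j)\ge c_2/4$ with probability at least $c_2/4$. Decreasing $\kappa$, which only enlarges $E_j$, completes the proof. ∎

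For a path $y$, write

$$
\bar Z(y)=\int Z_\varphi(y)\,d\Pi(\varphi),\qquad
\mu_j(y)=\frac1{\bar Z(y)}\int\xi_j(\varphi)Z_\varphi(y)\,d\Pi(\varphi).
$$

Thus $\mu_j$ is the posterior mean of $\xi_j$. Let $O_j$ be the open set of paths that exceed their chord over $I_j^+$ by a positive amount, uniformly on $I_j$.

**Lemma 5.2.** *There is a continuous function $c_*:(0,1]\to(0,\infty)$ with the following property. In the situation of Lemma 5.1, let $j\in\mathcal J$ and $\alpha\in(0,1]$. Let $Y$ be a standard Brownian motion and let $\log D\sim N(-h/\alpha,\,2h/\alpha)$, with $(\beta_j,D)$ independent of $Y_j^\circ$. Then*

$$
\mathbb E\Big[\mathbf 1_{O_j}(Y)\,\min\big\{\bar Z(Y),\,D\bar Z(Y+\psi_j)\big\}\,\big\{\mu_j(Y+\psi_j)-\mu_j(Y)\big\}^2\Big]\ge c_*(\alpha).
$$

*Proof.* Let $\bar\varphi$ be the mean of $\varphi$ over $I_j^+$. The likelihood factorizes as $Z_\varphi(Y)=Z_\varphi^\circ(Y_j^\circ)\,z_\varphi(\beta_j)$, where $Z_\varphi^\circ$ is the likelihood ratio of $Y_j^\circ$ and

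$$
z_\varphi(\beta)=\exp\Big(-\int\beta\,d\varphi-\frac12\int_{I_j^+}(\varphi-\bar\varphi)^2\Big).
$$

Hence $\bar Z(Y)=\bar Z^\circ(Y_j^\circ)\,\bar z(\beta_j)$, with $\bar Z^\circ=\int Z^\circ_\varphi\,d\Pi$ and $\bar z=\int z_\varphi\,d\Pi_j^\circ$. Adding $\psi_j$ does not change $Y_j^\circ$, and the factor $\bar Z^\circ$ turns the law of $Y_j^\circ$ into its law in the Bayes model. By Lemma 5.1, at the cost of a factor $\kappa$ we may fix a value of $Y_j^\circ$ for which $(\Pi_j^\circ\otimes\Pi_j^\circ)(E_j)\ge\kappa$, and replace $\bar Z$ by $\bar z$.

Only finitely many values of $h$ occur. So the event that $\beta_j>0$ on $I_j$ and $\|\beta_j\|_\infty\le1$ has probability at least $3c_3$, for an absolute constant $c_3>0$. Since $\mathbb E\bar z(\beta_j)=1$, we have $\mathbb P(\bar z(\beta_j)>1/c_3)\le c_3$. Let $d(\alpha)$ be the minimum over $h$ of the $c_3$-quantile of $D$. It is continuous in $\alpha$ and lies in $(0,1)$. With probability at least $c_3$ we then have

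$$
Y\in O_j,\qquad\|\beta_j\|_\infty\le1,\qquad\bar z(\beta_j)\le1/c_3,\qquad D\ge d(\alpha).
$$

Work on this event and let $s\in[0,1]$. If $V_j(\varphi)\le1/\kappa$, then $z_\varphi(\beta_j+s\psi_j)\ge c_4$ for an absolute constant $c_4>0$. For every $\varphi\in\mathcal M_L$,

$$
z_\varphi(\beta_j+s\psi_j)=z_\varphi(\beta_j)\,e^{s\xi_j(\varphi)}\le z_\varphi(\beta_j).
$$

It follows that $\kappa c_4\le\bar z(\beta_j+s\psi_j)\le1/c_3$.

The derivative of the posterior mean in $s$ is the posterior variance. With all likelihoods evaluated at $\beta_j+s\psi_j$, restricting the integral to $E_j$ gives

$$
\frac d{ds}\mu_j(Y+s\psi_j)
=\frac1{2\bar z^2}\iint\{\xi_j(\varphi_1)-\xi_j(\varphi_2)\}^2\,z_{\varphi_1}z_{\varphi_2}\,d\Pi_j^\circ\,d\Pi_j^\circ
\ \ge\ \tfrac12\kappa^3c_3^2c_4^2=:c_5 .
$$

The lemma holds with $c_*(\alpha)=\kappa^2c_3c_4c_5^2\,d(\alpha)$. ∎

Where $\theta(t)>0$, let

$$
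\alpha_\theta(t)=\frac{\theta(t)w_\theta(t)}{\theta(t)w_\theta(t)+g(t)(1-F(t))}
$$

be the probability that an observation at time $t<1$ is uncensored.

**Theorem 5.3.** *There is a universal continuous function $\gamma:(0,1]\to(0,\infty)$ such that, in each of the three models under (G), for every $\theta_0\in\Theta$ and $\epsilon>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\hat\theta_n\in\mathcal G_n}\ \sup_{\theta\in\Theta(\theta_0,\epsilon)}R_{n,2}(\hat\theta_n,\theta)
\ \ge\ \rho_2J_2(\theta_0)+\int_{\{\theta_0>0\}}\gamma(\alpha_{\theta_0})\,(v_{\theta_0}\theta_0')^{2/3}.
$$

*In particular, no sequence of estimators from $\mathcal G_n$ attains the local bound of Corollary 4.2 at a point where $J_2(\theta_0)>0$, and no such sequence is asymptotically minimax over $\Theta$.*

*Proof.* Let $\hat\theta_n\in\mathcal G_n$, which we may truncate to $[0,K]$. First let $\theta_0$ be regular. Take $L$ and $\Pi$ as in Lemma 5.1 and use the prior (3.3). Fix $t\in(0,1)$, keep the notation of Section 3 for the block that contains $t$, and put $\alpha=\alpha_{\theta_0}(t)$. We shall improve (3.7) to

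$$
\liminf_{n\to\infty}\mathcal B^{(n)}\ge\mathcal B_2(\Pi)+\gamma(\alpha)L,\qquad\gamma=2^{-k-3}\kappa\,c_* .\tag{5.1}
$$

Let $\bar Z_n=\int Z_{n,\varphi}\,d\Pi$. Let $\bar\varphi_n=\bar Z_n^{-1}\int\varphi Z_{n,\varphi}\,d\Pi$ be the posterior mean, and put $\mu_{n,j}=\xi_j(\bar\varphi_n)$. The functions $\psi_j'$ are orthogonal and have squared norm $2h$. By Bessel's inequality,

$$
\mathcal B^{(n)}\ \ge\ \int\mathbb E_{n,\varphi}\|\bar\varphi_n-\varphi\|_2^2\,d\Pi
+\frac1{2h}\sum_{j\in\mathcal J}\mathbb E_{n,0}\,Q_j,\qquad
Q_j=\bar Z_n\,\{\xi_j(\hat\varphi)-\mu_{n,j}\}^2.\tag{5.2}
$$

By (3.7), the first term has lower limit at least $\mathcal B_2(\Pi)$. Thus (5.1) follows if $\liminf\mathbb E_{n,0}Q_j\ge c_*(\alpha)/4$ for each $j\in\mathcal J$.

Fix $j\in\mathcal J$ and identify $I_j$ and $I_j^+$ with their images in $B$. Define a time change $\tau$ by

$$
\tau(x+\delta u)=x+\delta\Big\{u-\frac\eta a\,\psi_j(u)\Big\},
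$$

with $\tau$ equal to the identity outside $B$. For large $n$ this is an increasing bijection of $[0,1]$. It moves the interior points of $I_j$ slightly to the left and fixes all other points. If $\mathbf X$ denotes the sample, let $\tau\mathbf X$ be the sample $(\tau(T_i),\Delta_i)_{i\le n}$.

We first check the effect of $\tau$ on the Grenander-type estimator. The order of the observations is preserved, so $\Phi_n$ is replaced by $\Phi_n\circ\tau^{-1}$. This function is at least $\Phi_n$, and it equals $\Phi_n$ outside $I_j$. Let $O_{n,j}$ be the event that, on $I_j$, $\Phi_n$ lies above its chord over $I_j^+$. Every convex minorant of $\Phi_n\circ\tau^{-1}$ lies below this chord on $I_j^+$. On $O_{n,j}$ the two functions therefore have the same convex minorants, and

$$
\hat\varphi(\tau\mathbf X)=\hat\varphi(\mathbf X).\tag{5.3}
$$

Next, let $p_n(t,\Delta)$ be the density of one observation under $\mathbb P_{n,0}$. A change of variables gives

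$$
\mathbb E_{n,0}\,Q(\mathbf X)=\mathbb E_{n,0}\big[Q(\tau\mathbf X)D_n\big],\qquad
D_n=\prod_{i:\,T_i\in I_j}\tau'(T_i)\,\frac{p_n(\tau(T_i),\Delta_i)}{p_n(T_i,\Delta_i)},\tag{5.4}
$$

for every $Q\ge0$. Take $Q=Q_j$ and average the two sides. Using (5.3) and the inequality $(z-y)^2+(z-y')^2\ge(y-y')^2/2$, we obtain

$$
\mathbb E_{n,0}Q_j\ge\frac14\,\mathbb E_{n,0}\Big[\mathbf 1_{O_{n,j}}\min\big\{\bar Z_n(\mathbf X),D_n\bar Z_n(\tau\mathbf X)\big\}\big\{\mu_{n,j}(\tau\mathbf X)-\mu_{n,j}(\mathbf X)\big\}^2\Big].\tag{5.5}
$$

It remains to find the limits of the quantities in (5.5).

Under $\mathbb P_{n,0}$ the parameter is constant on $B$. By (G), each sub-density that does not vanish identically is Lipschitz and bounded away from zero there, uniformly in $n$. Also, $\tau$ moves points by $O(n^{-2/3})$. Hence (3.6) applies to $D_n$ with

$$
S_i=-\frac\eta a\,\psi_j'\Big(\frac{T_i-x}\delta\Big).
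$$

Both censored and uncensored times contribute, so $n\mathbb ES_1^2\to2h/\alpha$. Thus $(Y_n,\log D_n)$ converges to a Gaussian pair $(Y,\log D)$, where $Y$ is a standard Brownian motion, $\log D\sim N(-h/\alpha,2h/\alpha)$ and $\mathrm{Cov}(Y(u),\log D)=-\psi_j(u)$. In particular, $(\beta_j,D)$ is independent of $Y_j^\circ$.

The time change replaces $N_n(u)$ by $N_n(u+(\eta/a)\psi_j(u)+O(\eta^2))$. The derivative of $\mathbb E_{n,0}N_n$ is $(a/\eta)^2(1+o(1))$, and $Y_n$ is asymptotically equicontinuous. Therefore

$$
Y_n(\tau\mathbf X)=Y_n(\mathbf X)+\psi_j+o_P(1),
$$

uniformly on $[0,L]$. Since $D_n$ is bounded away from zero in probability, (5.4) shows that the law of $\tau\mathbf X$ is contiguous to $\mathbb P_{n,0}$. The expansion of Lemma 3.2 therefore holds at $\tau\mathbf X$ as well, and

$$
Z_{n,\varphi}(\tau\mathbf X)=Z_\varphi(Y_n+\psi_j)\,e^{o_P(1)}.
$$

Finally, the jump of $\Phi_n$ at an uncensored time $T_i$ is $1/(n\tilde w_n(T_i))$. Here $\tilde w_n$ is $\bar H_n$ in (H), the left-continuous product-limit estimator of $1-G$ in (D), and $1$ in (U). In each case $\tilde w_n=\hat w_n+O_P(1/n)$ uniformly, so by Lemma 2.1 it is within $O_P(n^{-1/2})$ of $w_{\theta^0}$. Together with (3.5), this gives

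$$
\frac{\Phi_n(x+\delta u)-\Phi_n(x)-a\delta u}{\delta\eta}=Y_n(u)+o_P(1),
$$

uniformly in $u$. The event $O_{n,j}$ occurs whenever the process on the left belongs to $O_j$.

The integrand in (5.5) is thus bounded below by a nonnegative lower semicontinuous function of jointly convergent variables. The portmanteau theorem and Lemma 5.2 give $\liminf\mathbb E_{n,0}Q_j\ge c_*(\alpha)/4$, which proves (5.1).

Insert (5.1) into (3.8) and integrate over $t$. Because $\gamma$ does not depend on $L$ or $\Pi$, we may let $\mathcal B_2(\Pi)/L\to\rho_2$. This proves the inequality for regular $\theta_0$.

For general $\theta_0$, use the approximations $\theta_k$ from the proof of Theorem 3.3. On $\{\theta_0>0\}$ we have $\alpha_{\theta_k}\to\alpha_{\theta_0}$ almost everywhere, so Fatou's lemma applies again. The global assertion follows by taking for $\theta_0$ a maximizer of $J_2$. ∎

## 6. Discussion

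Corollary 4.2 provides an efficiency bound for the estimation of a bounded monotone hazard or density, together with an estimator that attains it. The functional $J_p$ is the one that appears in the limit of the $L_p$-error of the Grenander-type estimator at a fixed smooth function (Durot, 2007). That estimator therefore depends in the right way on the function and on the censoring. Under (G) and for squared error, Theorem 5.3 shows that the constant in its maximal risk is too large, and that no further processing of the estimator can make it optimal.

This does not conflict with the rate $n^{2/5}$ of Lopuhaä and Musta (2017). Their theorems concern a fixed twice differentiable function. Every neighborhood of such a function contains the functions (3.3), which vary irregularly at the scale $n^{-1/3}$, and these determine the maximal risk.

Several questions remain. We have no closed form for $\rho_p$, and the estimator of Section 4 relies on nearly minimax Gaussian rules that we have not computed. The function $\gamma$ produced by the proof is very small, so it does not measure the actual loss of efficiency. Theorem 5.3 is proved only for $p=2$, and it does not cover bandwidths selected from the raw data, for example by cross-validation. Finally, in the Cox model the uncensored times again have a sub-density of the form $\theta w$, with $\theta$ the baseline hazard. We expect the same constants $\rho_p$ there, but we have not proved this.
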